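# ON DIRICHLET ESTIMATES OF LOCATION WHEN THE BASE MEASURE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Diaconis and Freedman showed that a symmetrized Dirichlet prior with a Cauchy base measure can be inconsistent for a center of symmetry. We ask what happens when the base measure has a prior of its own. A prior on the scale of the Cauchy restores consistency, at every symmetric error density with a logarithmic moment, if and only if its support is a half-line. The Cauchy is the last case that can be rescued: a prior on unimodal base densities which allows heavier tails fails for some bounded errors. For a class of analytic shapes with unknown scale, we give a necessary and sufficient condition for consistency with bounded errors. Finally, we let the shape vary over the symmetric densities $u^{-r}$, with $u$ convex and Lipschitz. A prior with full support on this class is consistent under a logarithmic moment if and only if $r\ge2$, and no moment of smaller order will do.

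*Key words and phrases.* Consistency, location problem, mixtures of Dirichlet priors, Cauchy distribution, $s$-concave densities.

**1. The location problem.** A quantity is measured repeatedly, and all that is known about the errors is that they are symmetric. A Bayesian needs a prior for the error law, and one standard choice is a Dirichlet prior, made symmetric. Diaconis and Freedman (1986a, b) found that this can fail. With a Cauchy base measure, there are bounded errors with a smooth density for which the Bayes estimate oscillates between two wrong values. They report no such trouble when the base density is log-concave. So it looks as if the long tails of the Cauchy are to blame.

However, the Bayesian in that example is certain of two things: the shape of the base measure, and its scale. Which certainty does the damage? More generally, which priors *on the base measure* give consistent estimates of location? It turns out that log-concavity is the dividing line only when the base measure is fixed. Once it can be learned from the data, the line moves out to the Cauchy and stops there.

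This section treats the Cauchy example and gives a necessary condition for general priors. Section 2 reviews related work. Section 3 deals with other shapes, known and unknown. The proofs are in the appendices.

*The prior.* The observations are $X_i=\theta+\varepsilon_i$. Let $\mathcal U$ be the set of densities which are positive, continuous, symmetric about 0 and nonincreasing on $[0,\infty)$. Give $\mathcal U$ the topology of uniform convergence on compact sets. Every $g\in\mathcal U$ satisfies

$$g(x)\le \frac1{2|x|}.\tag{1.1}$$

We write $g_\tau(x)=g(x/\tau)/\tau$.

The prior has three stages.

- Choose $g$ from a probability $\mu$ on $\mathcal U$.
- Choose $G$ from the Dirichlet prior with base measure $\|\alpha\|g(x)\,dx$, where the mass $\|\alpha\|$ is fixed. The errors are independent draws from $G$, with independent random signs attached.
- Independently, choose $\theta$ from a positive continuous density $f$, with $(1+|\theta|)f(\theta)$ bounded and integrable.

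Diaconis and Freedman take $f$ to be normal and $\mu$ to be a point mass.

*The posterior.* Let $\theta_{ij}=\frac12(X_i+X_j)$. For Lebesgue almost all data, the posterior of $\theta$ is proportional to

$$Q_n(d\theta)=f(\theta)\Big[c\,L(\theta)\,d\theta+\sum_{i<j}L_j(\theta)\,\delta_{\theta_{ij}}(d\theta)\Big],\qquad L(\theta)=\int\prod_{k=1}^n g(X_k-\theta)\,\mu(dg).\tag{1.2}$$

Here $L_j$ is $L$ with the factor $k=j$ left out, and $c>0$ depends only on $\|\alpha\|$.

For fixed $g$, this is the formula of Diaconis and Freedman (1986a, Theorem 1; 1986b, Lemma 3.1). The first term comes from the event that the $|\varepsilon_k|$ are distinct, and the others from a single tie $\varepsilon_i=-\varepsilon_j$. Any other pattern of ties confines the data to a Lebesgue null set. The chance of a pattern does not depend on $g$, so the formula can be integrated against $\mu$ before it is normalized.

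*Consistency.* Suppose that the errors really are independent with a symmetric density $h$. The version of the posterior then makes no difference. Call $\mu$ *consistent at $h$* if, whatever the true center, the posterior of $\theta$ converges almost surely to point mass there. We use two classes of errors.

- $\mu$ is *consistent for bounded errors* if it is consistent at every symmetric $h$ with compact support.
- $\mu$ is *consistent under a logarithmic moment* if it is consistent at every symmetric $h$ with $E\log(1+|\varepsilon|)<\infty$.

In neither case need $h$ be smooth or unimodal.

**THEOREM 1.** *Let the base density be Cauchy with scale $\tau$, and let $S$ be the support in $(0,\infty)$ of the prior for $\tau$. The following are equivalent.*

(i) *$\mu$ is consistent for bounded errors.*

(ii) *$\mu$ is consistent under a logarithmic moment.*

(iii) *$S$ is a half-line: if $\tau\in S$ and $\tau'>\tau$, then $\tau'\in S$.*

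*Now replace the Cauchy by Student's $t$ with $\nu$ degrees of freedom. If $\nu\ge1$, then* (iii) *implies* (ii). *If $\nu<1$, then* (i) *fails for every prior on $\tau$.*

REMARKS. (1) A gamma or lognormal prior for $\tau$ removes the counterexample. A uniform prior on a bounded interval does not, however long the interval. The original example is the case $S=\{1\}$.

(2) Whenever consistency is asserted in this paper, the posterior mass outside any neighborhood of the true center tends to 0 exponentially fast. The posterior mean converges almost surely too.

Here is the idea. The posterior concentrates where the expected loss $-E\log g_\tau(\varepsilon-\theta)$ is smallest. Take errors equal to $\pm a$ with $a>1$. For the Cauchy, the minimum over $(\theta,\tau)$ is attained on the whole semicircle $\theta^2+\tau^2=a^2$. Fixing $\tau=1$ picks out the two points $\theta=\pm\sqrt{a^2-1}$, and these are the wrong answers found by Diaconis and Freedman. If $\tau$ is free, the top of the semicircle is available, and it sits over the true center. Spreading the two atoms into a symmetric density breaks the tie in favor of the top.

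*A limit for all priors.* One might hope to rescue longer tails with a richer prior. Among unimodal base densities, this cannot be done.

**THEOREM 2.** *Let $\mu$ be any probability on $\mathcal U$, with support $\mathcal G$. Suppose $\mu$ is consistent for bounded errors.*

(a) *For $g\in\mathcal G$, real $\theta$, positive $a_1,\dots,a_m$ and any probability vector $p_1,\dots,p_m$,*

$$\prod_i\big[g(a_i+\theta)g(a_i-\theta)\big]^{p_i/2}\le\sup_{\tilde g\in\mathcal G}\prod_i\tilde g(a_i)^{p_i}.\tag{1.3}$$

(b) *Every $g\in\mathcal G$ satisfies $g(x)\le1/[g(0)x^2]$.*

(c) *If $\gamma=\inf_{\mathcal G}g(0)>0$, then every $g\in\mathcal G$ satisfies $g(x)\le\gamma\,2^{-\gamma|x|/2}$ for $|x|\ge1/\gamma$.*

*If* (1.3) *fails, there is an infinitely differentiable symmetric $h$ with compact support for which the posterior mass of a neighborhood of the true center tends to 0 exponentially fast, almost surely.*

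REMARKS. (1) If $\mu$ is point mass at $g$, then (a) with $m=1$ shows that $g$ must be log-concave.

(2) Parts (b) and (c) separate two situations. If the scale is bounded, the base densities must have exponential tails. If it is not, Cauchy tails become possible, but nothing heavier.

(3) Enlarging the prior can hurt. Take a consistent prior from Theorem 1 and give any positive weight to a $t$-density with $\nu<1$. By (b), the result is inconsistent.

(4) Theorems 1 and 2, and Theorems 3 and 4 below, also hold if the Dirichlet stage is dropped and $g$ itself is taken as the error density. That amounts to deleting the atoms in (1.2), and the proofs are unchanged.

**2. Connections with earlier work.** The symmetrized Dirichlet prior is due to Dalal (1979), and mixtures of Dirichlet priors to Antoniak (1974). Doss (1984, 1985) studied related priors for a center of symmetry and for a median. Later positive results replace the Dirichlet by a prior on densities and require the truth to be in its Kullback–Leibler support; see Ghosal, Ghosh and Ramamoorthi (1999) and Chae (2015). Here the Dirichlet is kept, and $h$ need not be close to any base density. A prior on the mass $\|\alpha\|$ raises different issues, for which see Linero (2026).

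Posteriors in a wrong model concentrate on the minimizers of expected loss, as in Berk (1966) and Bunke and Milhaud (1998). Appendix A adapts this to (1.2), using a compactness argument in the style of Wald (1949). For the inconsistency of $M$-estimates of location, and the role of their tuning constants, see Freedman and Diaconis (1982) and Mizera (1994).

The closest results concern Student likelihoods. Copas (1975) showed that the Cauchy likelihood is unimodal in location and scale jointly. Kent and Tyler (1991) proved uniqueness of the maximum for $\nu\ge1$, and Dudley, Sidenko and Wang (2009) treat the population version. Auderset, Mazza and Ruh (2005) explain such results by convexity along geodesics; the semicircle above is one. For a symmetric law, a unique maximizer must be centered. So the positive half of Theorem 1, with $S=(0,\infty)$, carries a known fact over to the Dirichlet posterior. We have not seen it applied to the example of Diaconis and Freedman. The half-line condition and Theorems 2–5 appear to be new.

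The densities in Theorem 4 are $s$-concave in the sense of Borell (1975), with $s=-1/r$. For their use in density estimation, see Koenker and Mizera (2010) and Seregin and Wellner (2010). When $r=2$, the mass inequality behind Lemma B.2 is essentially the planar dual logarithmic Brunn–Minkowski inequality of Saroglou (2016). The proof given here works for all $r\ge2$, and adds the explicit gap which consistency requires.

**3. Other shapes.** Suppose first that the shape is known and the scale is not. Call $g\in\mathcal U$ *regular* if $\rho=-\log g$ is real analytic on the line and $x\rho'(x)$ is strictly increasing on $(0,\infty)$. The normal, logistic and Student densities are regular.

**THEOREM 3.** *Let $g$ be regular, and let the base density be $g_\tau$, where the prior for $\tau$ has support $(0,\infty)$. Then $\mu$ is consistent for bounded errors if and only if for every $\theta>0$ there is an $s>0$ with*

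$$g(x+\theta)\,g(x-\theta)\le g_s(x)^2\quad\text{for all }x.\tag{3.1}$$

*If this condition holds and $x\rho'(x)$ is bounded, then $\mu$ is consistent under a logarithmic moment.*

In words, the geometric mean of two translates must fit under some dilate. Log-concavity is the case $s=1$.

The condition is not just a matter of tails. Take $g(x)$ proportional to $(1+x^4)^{-k}$, with $k>\frac14$. Putting $x=0$ in (3.1) gives $s\le(1+\theta^4)^k$, and letting $x\to\infty$ gives $s\ge1$. So $s=1+O(\theta^4)$. Expanding (3.1) in $\theta$ would then give $\rho''\ge0$, which is false. Thus a prior on the scale does not rescue this shape, however large $k$ may be.

*Unknown shape.* Such examples can be rescued by learning more. For $r>1$, let $\mathcal C_r$ be the set of densities $g=u^{-r}$, where $u$ is positive, even, convex and Lipschitz. These densities have tails of exact order $|x|^{-r}$. Student's $t$ is in $\mathcal C_{\nu+1}$, and the last example is in $\mathcal C_{4k}$.

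Say that $\mu$ has *full support on $\mathcal C_r$* if $\mu(\mathcal C_r)=1$ and $\mu$ charges every ball for the metric $\sup|\log(g/\tilde g)|$. Such priors exist, because the metric is separable: $\log g(x)+r\log(1+|x|)$ extends continuously to $[-\infty,\infty]$.

**THEOREM 4.** *Let $\mu$ have full support on $\mathcal C_r$. If $r\ge2$, then $\mu$ is consistent under a logarithmic moment. If $1<r<2$, then $\mu$ is not consistent for bounded errors.*

So the bound in Theorem 2(b) is reached by an infinite-dimensional class, containing all the centered Cauchy densities.

*The moment condition.* The last result shows that the logarithm cannot be improved. It covers the priors in Theorems 1 and 4. The trouble comes from the atoms in (1.2).

**THEOREM 5.** *Suppose $\mu(\mathcal C_r)=1$ for some $r>1$. Let $\Psi\ge0$ be nondecreasing, with $\Psi(x)/\log x\to0$ as $x\to\infty$. There is a symmetric density $h$ with $E\Psi(|\varepsilon|)<\infty$ at which the posterior is not consistent, even in probability.*

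**4. Conclusion.** Long-tailed base measures are attractive because they discount outliers. The example of Diaconis and Freedman seems to rule them out. Our results put the blame on the fixed scale: Cauchy and Student base measures with $\nu\ge1$ are safe, under a logarithmic moment, as long as all large scales are left open.

Their warning against mechanical choices still applies. An upper bound on the scale, a little weight on $\nu<1$, or a flat top on the base density can bring the inconsistency back. We have considered only the posterior of $\theta$, in one dimension, for errors with a density. Rates of convergence are not addressed.

## APPENDIX A

**The posterior and the expected loss.** By translating $f$, we may take the true center to be 0. Constants $C$ do not depend on $n$. For a bounded symmetric density $g$, let $H(\theta,g)=-E\log g(\varepsilon-\theta)$, with values in $(-\infty,\infty]$. By symmetry,

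$$H(\theta,g)=-E\log\big[g(\varepsilon+\theta)g(\varepsilon-\theta)\big]^{1/2}.\tag{A.1}$$

Let $H_*$ be the essential infimum of $H$ with respect to the prior $f\times\mu$.

Let $\mathcal G$ be any subset of $\mathcal U$ which carries $\mu$. For closed $F$, let $\Lambda_n(F)$ be the supremum of $\prod_{k\in I}g(X_k-\theta)$ over $\theta\in F$, $g\in\mathcal G$, and index sets $I$ which omit at most one of $1,\dots,n$. By (1.2) and the conditions on $f$,

$$\int_F(1+|\theta|)\,Q_n(d\theta)\le Cn^2\Lambda_n(F).\tag{A.2}$$

**LEMMA A.1.** *If $H_*<M<\infty$, then almost surely $Q_n(\mathbb R)\ge e^{-nM}$ for all large $n$.*

PROOF. Choose $M'<M$ and $K<\infty$ so that $\{H\le M',\ g(0)\le K\}$ has positive prior probability. Let $\kappa$ be the prior conditioned on this set. Keep only the continuous part of $Q_n$, and use Jensen's inequality:

$$\frac1n\log Q_n(\mathbb R)\ge o(1)+\frac1n\sum_{k=1}^n\int\log g(X_k-\theta)\,d\kappa.$$

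The summands are independent, identically distributed and bounded above, with mean at least $-M'$. Apply the strong law. □

PROOF OF THEOREM 2. Suppose (1.3) fails for $g$ and $\theta$. We may take the $a_i$ distinct and the $p_i$ positive. Let $M$ be the logarithm of the right side, which is finite by (1.1).

Let $h$ be smooth and symmetric, giving mass $p_i$ to the band $a_i+\eta\le|x|\le a_i+2\eta$. For small $\eta$, the bands are disjoint and $H(\theta,g)<-M$, by (A.1). The errors are bounded, so $H$ is continuous on $\mathbb R\times\mathcal U$. Since $g$ is in the support of $\mu$, it follows that $H_*<-M$.

Now let $|\theta'|\le\eta$ and $\tilde g\in\mathcal G$. If $X_k$ is in band $i$, then

$$\tilde g(X_k-\theta')\le\tilde g(a_i)\le A,\qquad\text{where }A=\max\{1,1/(2a_1),\dots,1/(2a_m)\}.$$

Fix $\zeta\in(0,1)$. Almost surely, band $i$ eventually holds more than $(1-\zeta)np_i+1$ of the first $n$ observations, for each $i$. Then

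$$\Lambda_n([-\eta,\eta])\le A^n\sup_{\tilde g}\prod_i\big[\tilde g(a_i)/A\big]^{(1-\zeta)np_i}=A^{\zeta n}e^{(1-\zeta)nM}.$$

Take $\zeta$ small. By (A.2) and Lemma A.1, the posterior mass of $[-\eta,\eta]$ tends to 0 exponentially fast. This proves (a) and the last assertion.

Let $\bar g(x)=\sup_{\mathcal G}\tilde g(x)$. Take $m=1$ and $a_1=\theta=x>0$ in (a):

$$g(0)g(2x)\le\bar g(x)^2\le1/(2x)^2.$$

This proves (b). For (c), put $\phi=\bar g/\gamma$. Then $\phi(2x)\le\phi(x)^2$ and $\phi(1/\gamma)\le\frac12$, so $\phi(2^k/\gamma)\le2^{-2^k}$ for $k\ge0$. Since $\phi$ is nonincreasing, (c) follows. □

The positive results need some compactness. Call $\mathcal G$ *tame* if there are $B,\beta>0$ with

$$g(x)\le B\,g(0)^{-\beta}|x|^{-1-\beta}\quad\text{for all }g\in\mathcal G\text{ and }x\ne0.\tag{A.3}$$

This inequality is unchanged by scaling. So a scale family is tame if its tails are $O(|x|^{-1-\beta})$.

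Let $\overline{\mathcal G}$ be the set of almost everywhere limits of sequences $g_n\in\mathcal G$ with $g_n(0)$ bounded away from 0 and $\infty$. If $\mathcal G$ is tame, these limits are densities, by dominated convergence. For a scale family indexed by a closed subset of $(0,\infty)$, we have $\overline{\mathcal G}=\mathcal G$.

**LEMMA A.2.** *Let $\mathcal G$ be tame, and let $P_n$ converge weakly to the law of $\varepsilon$. Let $g_n\in\mathcal G$, let $\theta_n$ be real, and put $\ell_n(x)=-\log g_n(x-\theta_n)$. Suppose $\int\ell_n\,dP_n$ is bounded above. Then along a subsequence, $\theta_n\to\theta$ and $g_n\to g\in\overline{\mathcal G}$, with*

$$H(\theta,g)\le\liminf\int\ell_n\,dP_n.$$

PROOF. Put $\gamma_n=g_n(0)$. Since $\ell_n\ge-\log\gamma_n$, the $\gamma_n$ are bounded away from 0.

Let $p=\beta/(2+2\beta)$. The law of $\varepsilon$ is continuous, so the distribution functions converge uniformly. Hence there is an $\eta>0$ such that, for large $n$, every interval of length $2\eta$ has $P_n$-mass at most $p$. Use $\ell_n\ge-\log\gamma_n$ within $\eta$ of $\theta_n$, and (A.3) elsewhere. For $\gamma_n\ge1$, this gives

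$$\int\ell_n\,dP_n\ge[\beta-p(1+\beta)]\log\gamma_n-C=\tfrac12\beta\log\gamma_n-C.$$

So the $\gamma_n$ are bounded, and the $\ell_n$ are uniformly bounded below. By (1.1), $\ell_n(x)\ge\log(2|x-\theta_n|)$. Since the $P_n$ are tight, the $\theta_n$ must be bounded.

By Helly's selection theorem, pass to a subsequence with $\theta_n\to\theta$ and $g_n\to g$ at the nonzero continuity points of $g$. By monotonicity, $g_n(y_n)\to g(y)$ whenever $y_n$ tends to such a point $y$. Choose random variables $Y_n$ with laws $P_n$ which converge almost surely to a variable $Y$ with density $h$. Then $\ell_n(Y_n)\to-\log g(Y-\theta)$ almost surely, and Fatou's lemma completes the proof. □

**PROPOSITION A.1.** *Let $\mathcal G$ be tame and carry $\mu$. Suppose $H_*<\infty$, and $H(\theta,g)>H_*$ for all $\theta\ne0$ and $g\in\overline{\mathcal G}$. Then almost surely, for every $\eta>0$, the posterior expectation of $(1+|\theta|)1\{|\theta|\ge\eta\}$ tends to 0 exponentially fast.*

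PROOF. Lemma A.2, with every $P_n$ equal to the law of $\varepsilon$, shows that $H_*>-\infty$.

Fix a sample sequence whose empirical distributions converge to the law of $\varepsilon$. They still converge if an arbitrary observation is deleted at each stage. Put $F=\{|\theta|\ge\eta\}$, and suppose that

$$\limsup n^{-1}\log\Lambda_n(F)\ge-H_*.$$

Then along a subsequence there are $\theta_n\in F$, $g_n\in\mathcal G$ and empirical distributions $P_n$, with at most one observation deleted, such that $\limsup\int\ell_n\,dP_n\le H_*$. Lemma A.2 yields $\theta\in F$ and $g\in\overline{\mathcal G}$ with $H(\theta,g)\le H_*$. This contradicts the hypothesis.

So $\limsup n^{-1}\log\Lambda_n(F)<-H_*$. Now use (A.2) and Lemma A.1. □

## APPENDIX B

**Geometric means of translates.** By (A.1), the hypothesis of Proposition A.1 can be checked by finding a centered density which lies above the geometric mean of two translates.

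PROOF OF THEOREM 1. Take $g(x)$ proportional to $(1+x^2)^{-(\nu+1)/2}$, and put $s=\sqrt{1+\theta^2}$. Expanding both sides shows that

$$[1+(x+\theta)^2]\,[1+(x-\theta)^2]=s^2(1+x^2/s^2)^2+\theta^2(x^2/s-s)^2.$$

Therefore

$$[g(x+\theta)g(x-\theta)]^{1/2}\le s^{(1-\nu)/2}g_s(x).\tag{B.1}$$

For $\theta\ne0$, equality holds only at $|x|=s$.

Suppose $\nu\ge1$ and (iii) holds, and let the errors have a logarithmic moment. Then $H$ is finite and continuous in $(\theta,\tau)$, by dominated convergence. So $H_*\le H(0,g_\sigma)$ for all $\sigma\in S$. Let $\tau\in S$ and $\theta\ne0$, and put $\sigma=\sqrt{\tau^2+\theta^2}$, which is in $S$. Rescale (B.1) and use (A.1). Since the errors have a density,

$$H(\theta,g_\tau)>H(0,g_\sigma)\ge H_*.$$

The family is tame, so Proposition A.1 gives (ii). Clearly (ii) implies (i).

Next let $\nu=1$, and suppose $\tau\in S$, $a>\tau$ and $a\notin S$. Put $\theta=\sqrt{a^2-\tau^2}$. By the case of equality in (B.1),

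$$[g_\tau(a+\theta)g_\tau(a-\theta)]^{1/2}=g_a(a).$$

The function $\sigma\mapsto g_\sigma(a)$ has its unique maximum at $\sigma=a$, and vanishes at 0 and $\infty$. Since $S$ is closed, its supremum over $S$ is less than $g_a(a)$. So (1.3) fails with $m=1$. Thus (i) implies (iii).

Finally, if $\nu<1$, then $x^2g_\tau(x)$ is unbounded, and (i) fails by Theorem 2(b). □

PROOF OF THEOREM 3. Since $g$ is integrable, the increasing function $x\rho'(x)$ exceeds some $1+\beta>1$ for large $x$. So the scale family is tame.

*Sufficiency.* Fix $\theta>0$ and take $s$ as in (3.1). The function

$$D(x)=\rho(x+\theta)+\rho(x-\theta)-2\rho(x/s)-2\log s$$

is nonnegative and analytic. It does not vanish identically. Indeed, if $D(0)=0$, then $\log s=\rho(\theta)-\rho(0)>0$, and for large $x$,

$$\tfrac12D(x)\ge\rho(x-\theta)-\rho(x/s)-\log s\ge(1+\beta)\log\frac{s(x-\theta)}x-\log s>0.$$

So $D>0$ almost everywhere.

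The function $H$ is finite and continuous in $(\theta,\tau)$ if the errors are bounded. The same is true under a logarithmic moment if $x\rho'(x)$ is bounded, by dominated convergence. In either case, (A.1) gives

$$H(\pm\tau\theta,g_\tau)>H(0,g_{s\tau})\ge H_*$$

for every $\tau$. Apply Proposition A.1.

*Necessity.* Suppose that for some $\theta$, no $s$ satisfies (3.1). For $x>0$, let

$$K_x(t)=\rho(xe^{-t})+t-\tfrac12[\rho(x+\theta)+\rho(x-\theta)].$$

This is convex in $t$, because $x\rho'(x)$ increases, and it tends to infinity as $t\to\pm\infty$. So $I_x=\{t:K_x(t)\le0\}$ is a compact interval, possibly empty. A point $t$ common to all the $I_x$ would give (3.1) with $s=e^t$, by symmetry and continuity. Hence there are $a,b>0$, possibly equal, with $I_a\cap I_b=\emptyset$.

It follows that $\max(K_a,K_b)>\zeta$ everywhere, for some $\zeta>0$. The convex set

$$\{(y_1,y_2):y_1\ge K_a(t)\text{ and }y_2\ge K_b(t)\text{ for some }t\}$$

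then misses the quadrant $\{y_1\le\zeta,\ y_2\le\zeta\}$. A separating line gives $p\in[0,1]$ with $pK_a+(1-p)K_b\ge\zeta$ everywhere. This violates (1.3), with points $a,b$ and weights $p,1-p$. □

We turn to $\mathcal C_r$. For $A,A'>0$, let

$$\Phi(A,A')=\int_0^1[(1-t)A+tA']^{-r}\,dt.$$

**LEMMA B.1.** *If $r\ge2$, then $\log\Phi$ is a convex function of $(\log A,\log A')$.*

PROOF. Put $k=r-1$ and $z=\frac12\log(A/A')$. By integration,

$$\Phi(A,A')=(AA')^{-r/2}\,\frac{\sinh kz}{k\sinh z},$$

the last factor being 1 at $z=0$. For $z\neq0$, the logarithm of that factor has second derivative $1/\sinh^2z-k^2/\sinh^2kz$. This is nonnegative, because $|\sinh kz|\ge k|\sinh z|$ when $k\ge1$. □

**LEMMA B.2.** *Let $r\ge2$, $g\in\mathcal C_r$, $\theta>0$ and $q=\int_0^\theta g$. There is a $g^*\in\mathcal C_r$ with*

$$[g(x+\theta)g(x-\theta)]^{1/2}\le\sqrt{1-q^2}\;g^*(x)\quad\text{for all }x.$$

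PROOF. Write $g=u^{-r}$, and let $\lambda>0$ be the limiting slope of $u$, which is also its Lipschitz constant. Put

$$u_0(x)=u(x-\theta),\qquad u_1(x)=u(x+\theta),\qquad w=\sqrt{u_0u_1}.$$

Let $v$ be the greatest convex minorant of $w$. The function $u((|x|-\theta)^+)$ is a convex minorant of $w$, so

$$u((|x|-\theta)^+)\le v(x)\le w(x)\le u(|x|+\theta).$$

Thus $v$ is positive, even and Lipschitz, with limiting slope $\lambda$. The set $E=\{v=w\}$ is closed and contains every minimizer of $w$. On each component of its complement, $v$ is affine.

We claim that

$$\int_Jv^{-r}\le\Big(\int_Ju_0^{-r}\Big)^{1/2}\Big(\int_Ju_1^{-r}\Big)^{1/2}\tag{B.2}$$

if $J$ is a Borel subset of $E$ or a component of its complement. There are three cases.

CASE 1. $J\subset E$. This is the Cauchy–Schwarz inequality.

CASE 2. $J=(a,b)$ is a bounded component. The left side is $(b-a)\Phi(w(a),w(b))$. Each $u_i$ lies below its chord, so

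$$\int_Ju_i^{-r}\ge(b-a)\Phi(u_i(a),u_i(b)).$$

Now use Lemma B.1.

CASE 3. $J=(a,\infty)$, or its mirror image. Then $v(x)=w(a)+\lambda(x-a)$ on $J$, and the left side is $w(a)^{1-r}/[(r-1)\lambda]$. Also $u_i(x)\le u_i(a)+\lambda(x-a)$ on $J$, so

$$\int_Ju_i^{-r}\ge u_i(a)^{1-r}/[(r-1)\lambda].$$

This proves (B.2).

Since $w$ is even and nondecreasing on $[\theta,\infty)$, it has a minimizer $x_0\in[-\theta,\theta]$, and $x_0\in E$. Let $p_i=\int_{-\infty}^{x_0}u_i^{-r}$. Sum (B.2) separately on the two sides of $x_0$, using the Cauchy–Schwarz inequality:

$$Z=\int v^{-r}\le\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\le\sqrt{1-(p_1-p_0)^2}.$$

The last step can be seen by writing $p_i=\sin^2\varphi_i$.

Now $p_1-p_0$ is the integral of $g$ over $[x_0-\theta,x_0+\theta]$. This interval contains $[0,\theta]$ or $[-\theta,0]$, so $p_1-p_0\ge q$. Take $g^*=v^{-r}/Z$. Then $w^{-r}\le v^{-r}=Zg^*$, as required. □

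**LEMMA B.3.** *For $r>1$, the class $\mathcal C_r$ satisfies* (A.3) *with $\beta=r-1$.*

PROOF. Rescale so that $g(0)=u(0)=1$. By (1.1), $u(1)\ge2^{1/r}$. Convexity gives $u(x)\ge(2^{1/r}-1)|x|$ for $|x|\ge1$. The same bound holds for $|x|<1$, since $u\ge1$. □

PROOF OF THEOREM 4. For $r<2$, use Theorem 2(b).

Let $r\ge2$, and let the errors have a logarithmic moment. If $g^*\in\mathcal C_r$, then $H(0,g^*)<\infty$ and $\log g^*$ is Lipschitz. So

$$H(\theta,\tilde g)\le H(0,g^*)+C|\theta|+\sup|\log(\tilde g/g^*)|.$$

Since $\mu$ has full support, $H_*\le H(0,g^*)$.

Now let $\theta>0$ and $g\in\overline{\mathcal C}_r$. Then $g=u^{-r}$ almost everywhere, where $u$ is even and convex, with values in $(0,\infty]$. By Lemma B.3, $u(x)\ge c_1(1+|x|)$ for some $c_1>0$. For $N\ge c_1$, put

$$u_N(x)=\inf_y\,[u(y)+N|x-y|].$$

These functions are even, convex and Lipschitz, and at least $c_1(1+|x|)$. They increase to $u$, except possibly at two points. So $Z_N=\int u_N^{-r}\to1$. The densities $g_N=u_N^{-r}/Z_N$ are in $\mathcal C_r$, and $g\le Z_Ng_N$ almost everywhere. Also

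$$q_N=\int_0^\theta g_N\to\int_0^\theta g>0.$$

Apply Lemma B.2 to $g_N$, and use (A.1). For large $N$,

$$H(\pm\theta,g)\ge H(0,g_N^*)-\log\Big(Z_N\sqrt{1-q_N^2}\Big)>H_*.$$

Lemma B.3 and Proposition A.1 complete the proof. □

## APPENDIX C

**Errors without a logarithmic moment.** The idea is that two enormous observations of opposite sign are cheaper to explain as a tie than as separate draws from the base measure.

PROOF OF THEOREM 5. Choose $c_0\in(0,1)$ so that

$$\mu\{g:g(x)\ge c_0(1+|x|)^{-r}\text{ for all }x\}>0.$$

Put $T_0=2$ and $n_0=1$. Given $T_{k-1}$ and $n_{k-1}$, let

$$b_k=\log(1/c_0)+r\log(T_{k-1}+3),\qquad T_k=\exp[(b_k+1)n_k].$$

Here $n_k\ge k2^kn_{k-1}$ is an integer so large that $\Psi(T_k+1)/n_k\le2^{-k}$. This is possible because $\Psi(x)=o(\log x)$.

For $k\ge1$, let $h$ spread mass $1/n_k$ uniformly over the band $T_k\le|x|\le T_k+1$. Spread the remaining mass uniformly over the band with $k=0$. Then $E\Psi(|\varepsilon|)<\infty$.

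Take $n=n_k$. Let $E_k$ be the event that, among the first $n$ observations,

- none falls in a band beyond the $k$th;
- exactly two, $X_i$ and $X_j$, fall in the $k$th band, and they have opposite signs;
- $|\theta_{ij}|\ge\frac14$.

The probability of $E_k$ tends to $\frac12e^{-1}\cdot\frac12\cdot\frac14>0$.

On $E_k$ we have $|\theta_{ij}|\le\frac12$. The product in $L_j(\theta_{ij})$ contains only one of the two large observations. By the choice of $c_0$,

$$Q_n\{\theta_{ij}\}\ge C^{-1}e^{-b_kn}T_k^{-r}.$$

Now consider $[-\frac18,\frac18]$. On $E_k$, any atom there comes from two observations in earlier bands. So every product contributing to the $Q_n$-mass of this interval contains both large observations and at least $n-3$ others. Put $\gamma=g(0)$. By (1.1), each of the other factors is at most $\min(\gamma,1)$. By Lemma B.3, the whole product is at most

$$B^2\gamma^{2-2r}\min(\gamma,1)^{n-3}(T_k-1)^{-2r}\le CT_k^{-2r},$$

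provided $n\ge2r+1$.

Therefore, on $E_k$, the posterior mass of $[-\frac18,\frac18]$ is at most

$$Cn^2e^{b_kn}T_k^{-r}\le Cn^2e^{-n},$$

which tends to 0. □

## REFERENCES

ANTONIAK, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

AUDERSET, C., MAZZA, C. and RUH, E. A. (2005). Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.* **93** 180–197.

BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

BORELL, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* **6** 111–136.

BUNKE, O. and MILHAUD, X. (1998). Asymptotic behavior of Bayes estimates under possibly incorrect models. *Ann. Statist.* **26** 617–644.

CHAE, M. (2015). The semiparametric Bernstein–von Mises theorem for models with symmetric error. arXiv:1510.05247.

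COPAS, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* **62** 701–704.

DALAL, S. R. (1979). Dirichlet invariant processes and applications to nonparametric estimation of symmetric distribution functions. *Stochastic Process. Appl.* **9** 99–107.

DIACONIS, P. and FREEDMAN, D. (1986a). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

DIACONIS, P. and FREEDMAN, D. (1986b). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

DOSS, H. (1984). Bayesian estimation in the symmetric location problem. *Z. Wahrsch. verw. Gebiete* **68** 127–147.

DOSS, H. (1985). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

DUDLEY, R. M., SIDENKO, S. and WANG, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* **37** 939–960.

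FREEDMAN, D. and DIACONIS, P. (1982). On inconsistent $M$-estimators. *Ann. Statist.* **10** 454–461.

GHOSAL, S., GHOSH, J. K. and RAMAMOORTHI, R. V. (1999). Consistent semiparametric Bayesian inference about a location parameter. *J. Statist. Plann. Inference* **77** 181–193.

KENT, J. T. and TYLER, D. E. (1991). Redescending $M$-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

KOENKER, R. and MIZERA, I. (2010). Quasi-concave density estimation. *Ann. Statist.* **38** 2998–3027.

LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

MIZERA, I. (1994). On consistent $M$-estimators: tuning constants, unimodality and breakdown. *Kybernetika* **30** 289–300.

SAROGLOU, C. (2016). More on logarithmic sums of convex bodies. *Mathematika* **62** 818–841.

SEREGIN, A. and WELLNER, J. A. (2010). Nonparametric estimation of multivariate convex-transformed densities. *Ann. Statist.* **38** 3751–3781.

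WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
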